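# Estimator-Free Cramér–Rao Bounds with Sharp Constants for Bayesian Risk with Bregman Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Cramér–Rao type lower bounds on the Bayesian risk under a Bregman loss are established. Unlike the bound of Dytso, Fauß and Poor, they involve neither the estimator nor the conditional mean. The first applies, in any dimension, to every smooth generator with a positive definite Hessian. It contains the classical bound and can hold with equality for a non-quadratic loss. For $N$ samples from an exponential family and a compactly supported regular prior on the mean, it is within $O(N^{-2})$ of the risk. The second uses only the Hessian and the Fisher information. Its constant is optimal for a scalar parameter and asymptotically optimal as the dimension grows. In Poisson and in Binomial noise, the first bound gives the exact leading term of the risk.

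## I. Introduction

A lower bound on a Bayesian risk is most useful when the optimal estimator is out of reach. For the mean squared error, the standard tool is the Bayesian *Cramér–Rao* (CR) bound [1]. Its weighted versions [2]–[5] also recover the correct large-sample constant, and extensions to $L_p$ losses are given in [5], [6]. A second group of bounds treats general losses through information measures instead of the Fisher information [7], [8]. The Kullback–Leibler inequality for Bregman risks in [9] belongs to this group. A third line of work derives variance bounds for unbiased estimators from a *Bregman divergence* (BD) [10].

The closest work is that of Dytso, Fauß and Poor [11], where the loss itself is a BD $\ell_\phi$. With $\rho$ denoting the score of the joint density, their main result [11, Thm. 3] reads

$$
\mathbb E[\ell_\phi(X,g(Y))]\ge \frac{n^2}{\mathbb E\big[\rho^T\Delta_\phi^{-1}(X,g(Y))\,\rho\big]}. \tag{1}
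$$

Here $\Delta_\phi(x,v)$ is a weighted integral of the Hessian of $\phi$ over the segment from $v$ to $x$.

This bound has two limitations. First, it depends on $g$, so a bound on the minimum risk requires information about $\mathbb E[X|Y]$ [11, Remark 4]. Second, its evaluations in [11] are shown to be tight only in order. The present paper removes both limitations. The main idea is to write a BD as a squared norm whose matrix does not depend on the estimate, and to move the nonlinearity into a residual.

The results are organized as follows:

- Section II fixes the setting.
- Section III constructs the residual.
- Section IV proves the main bound (Theorem 1). Theorem 2 shows that its large-sample constant is strictly larger than that of (1), unless the Fisher information matrix is a constant multiple of the Hessian. Theorem 3 gives a sharp bound that needs no derivatives of the Hessian.
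- Sections V and VI treat the Poisson and Binomial examples of [11].

No claim is made that the new bounds exceed (1) in every finite-sample instance.

*Notation.* We write $\|z\|_{\mathsf A}^2=z^T\mathsf Az$, and $\|z\|$ for the Euclidean norm. The relation $\mathsf A\succeq\mathsf B$ means $z^T\mathsf Az\ge z^T\mathsf Bz$ for all $z$, also for non-symmetric matrices. The Jacobian in $x$ is $D_x$, and $(\operatorname{div}\mathsf W)_j=\sum_i\partial_i\mathsf W_{ij}$. The Hessian of $\phi$ is $\mathsf H$, and $\mathsf H'[z]=\sum_kz_k\partial_k\mathsf H$. An omitted argument is $x$, or $X$ inside an expectation. The gamma law with rate $\alpha$ and shape $\theta$ is $\mathsf{Gam}(\alpha,\theta)$.

## II. Bregman Divergence and Bayesian Risk

**Definition 1.** *(Bregman Risk.)* Let $\Omega\subseteq\mathbb R^n$ be open and convex, and let $\phi\in C^2(\Omega)$ be strictly convex. Set

$$
\ell_\phi(x,v)=\phi(x)-\phi(v)-\langle x-v,\nabla\phi(v)\rangle,\qquad
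R_\phi(X|Y)=\inf_g\mathbb E[\ell_\phi(X,g(Y))],
$$

where $g$ ranges over measurable maps with values in $\Omega$.

Throughout, $(Y,X)$ has a density $f_{YX}(y,x)$ with respect to the product of a $\sigma$-finite measure and Lebesgue measure on $\Omega$. This density and the prior density $f_X$ are assumed to be locally Lipschitz in $x$. The scores are

$$
\rho=\nabla_x\log f_{YX}(Y,X),\qquad \rho_X=\nabla\log f_X .
$$

The gradient of a locally Lipschitz density vanishes almost everywhere on its zero set, so that set plays no role below.

**Remark 1.** Taylor's formula gives $\ell_\phi(x,v)=\|x-v\|^2_{\Delta_\phi(x,v)}$ with

$$
\Delta_\phi(x,v)=\int_0^1(1-t)\,\mathsf H(v+t(x-v))\,dt .
$$

In [11, Lemma 1], the two arguments are interchanged inside the integral. We read (1) with the formula above. The comparison in Theorem 2 holds for either order.

## III. A Residual Representation of Bregman Divergences

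In this section, and in Sections IV-A and IV-B, we assume that $\phi\in C^4(\Omega)$ and $\mathsf H\succ0$.

**Definition 2.** *(Residual and Defect.)* For $x\neq v$, let

$$
\eta=\tfrac13\mathsf H(x)(x-v)+\tfrac23\big(\nabla\phi(x)-\nabla\phi(v)\big),\qquad
\zeta(x,v)=\sqrt{2\ell_\phi(x,v)}\;\frac{\eta}{\|\eta\|_{\mathsf H^{-1}(x)}},
$$

and let $\zeta(v,v)=0$. The *defect* $\kappa_\phi(x)$ is the smallest $\kappa\in[0,\infty]$ such that

$$
D_x\zeta(x,v)\succeq\big(1-\kappa\,\ell_\phi(x,v)\big)\mathsf H+\tfrac13\mathsf H'\big[\mathsf H^{-1}\zeta(x,v)\big]
\quad\text{for all }v\in\Omega\setminus\{x\}. \tag{2}
$$

Since $\langle\eta,x-v\rangle>0$, the residual is well defined. By construction,

$$
\ell_\phi(x,v)=\tfrac12\|\zeta(x,v)\|^2_{\mathsf H^{-1}(x)}. \tag{3}
$$

The defect depends on the loss alone. It is lower semicontinuous, and hence measurable, because a violation of (2) persists under small changes of $x$. The next lemma shows that it is always finite, even though $v$ ranges over all of $\Omega$.

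**Lemma 1.** *(Finiteness of the Defect.)* The map $\zeta(\cdot,v)$ is locally Lipschitz for every $v$, and $\kappa_\phi$ is bounded on compact subsets of $\Omega$.

*Proof:* See Appendix A. ∎

For many common losses the defect is zero.

**Lemma 2.** *(Scalar Losses without Defect.)* Let $n=1$. Then $\kappa_\phi\equiv0$ if and only if $s=(\phi'')^{-1/3}$ is concave.

*Proof:* Fix $v$, write $\ell=\ell_\phi(\cdot,v)$, and put

$$
z=s\zeta=\operatorname{sgn}(x-v)\sqrt{2\ell/s},\qquad U=s\ell'-s'\ell .
$$

Since $s'/s=-\phi'''/(3\phi'')$, inequality (2) with $\kappa=0$ is equivalent to $z'\ge s^{-2}$. Since $zz'=(\ell/s)'=U/s^2$, this is in turn equivalent to $U/z\ge1$. From $\ell''=s^{-3}$ we obtain

$$
U'=s^{-2}-s''\ell,\qquad (U^2-z^2)'=-2Us''\ell,\qquad U(v)=z(v)=0 .
$$

If $s''\le0$, then $U$ and $(U^2-z^2)'$ have the sign of $x-v$. Hence $U^2\ge z^2$ and $U/z\ge1$.

If $s''(v)>0$ for some $v$, the same identities give $0<U<z$ for $x$ slightly larger than $v$. Thus $\kappa_\phi(x)>0$. ∎

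The following generators therefore have $\kappa_\phi\equiv0$. The list includes every loss in [11, Table I].

| Loss | $\phi(u)$ | Reason |
|---|---|---|
| Gaussian, any $n$ | $u^T\mathsf Au$, $\mathsf A\succ0$ | $\zeta=\mathsf H(x-v)$ |
| Poisson | $u\log u$ | $s=u^{1/3}$ |
| Binomial | $u\log\frac u{1-u}$ | $s=u^{1/3}(1-u)^{2/3}$ |
| Negative Binomial | $u\log\frac u{1+u}$ | $s=u^{1/3}(1+u)^{2/3}$ |
| Itakura–Saito | $-\log u$ | $s=u^{2/3}$ |
| Inverse Gaussian | $1/(2u)$ | $s=u$ |

**Remark 2.** For $n=1$, the quantity $\zeta/\sqrt{\phi''}$ is the familiar signed deviance residual [12]. The coefficients $\frac13$ and $\frac23$ correspond to the classical reparametrization that removes the cubic term of a log-likelihood [13], [14].

## IV. Estimator-Free CR Bounds

### A. A Weighted CR Bound

**Definition 3.** *(Admissible Weight.)* Let $\mathsf W$ be a locally Lipschitz field of symmetric positive semidefinite matrices on $\Omega$. It is *admissible* if there are compactly supported Lipschitz functions $\chi_k:\Omega\to[0,1]$ such that $\chi_k\to1$ pointwise and $\mathbb E\|\mathsf W\nabla\chi_k\|_{\mathsf H}^2\to0$.

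This requirement replaces the usual boundary condition. It holds automatically if $\mathsf W$ or $f_X$ has compact support in $\Omega$. To each weight we attach the vector field

$$
c_{\mathsf W}=\operatorname{div}\mathsf W+\tfrac13\mathsf H^{-1}h_{\mathsf W},\qquad (h_{\mathsf W})_j=\operatorname{tr}(\mathsf W\,\partial_j\mathsf H).
$$

**Theorem 1.** *(Estimator-Free CR Bound.)* Let $\mathsf W$ be admissible. Suppose that

$$
T=\mathbb E[\operatorname{tr}(\mathsf{WH})],\qquad
D=\mathbb E\|\mathsf W\rho+c_{\mathsf W}\|^2_{\mathsf H},\qquad
K=\operatorname{ess\,sup}\big(\kappa_\phi\operatorname{tr}(\mathsf{WH})\big)(X)
$$

are finite and that $T>0$. Then

$$
R_\phi(X|Y)\ \ge\ \frac{T^2}{2(D+KT)}. \tag{4}
$$

*Proof:* Let $g$ be an estimator with finite risk $R$. Fix $y$, and write $p=f_{YX}(y,\cdot)$, $\ell=\ell_\phi(\cdot,g(y))$ and $\zeta=\zeta(\cdot,g(y))$. Put $\tau=\operatorname{tr}(\mathsf{WH})$.

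By Lemma 1, the field $p\chi_k\mathsf W\zeta$ is Lipschitz with compact support, so its divergence integrates to zero. That is,

$$
\int p\chi_k\operatorname{tr}(\mathsf WD_x\zeta)\,dx
=-\int p\,\big\langle\zeta,\ \chi_k(\mathsf W\rho+\operatorname{div}\mathsf W)+\mathsf W\nabla\chi_k\big\rangle\,dx. \tag{5}
$$

Because $\mathsf W$ is symmetric and positive semidefinite, (2) gives

$$
\operatorname{tr}(\mathsf WD_x\zeta)\ge\tau-\kappa_\phi\tau\ell+\tfrac13\langle\zeta,\mathsf H^{-1}h_{\mathsf W}\rangle. \tag{6}
$$

Set $\psi_k=\chi_k(\mathsf W\rho+c_{\mathsf W})+\mathsf W\nabla\chi_k$. Then

$$
\int p\chi_k\tau\,dx\le\int p\big(\kappa_\phi\tau\ell-\langle\zeta,\psi_k\rangle\big)dx
\le\int p\big(\kappa_\phi\tau\ell+\sqrt{2\ell}\,\|\psi_k\|_{\mathsf H}\big)dx,
$$

where the first step combines (5) and (6), and the second uses (3). Integrating over $y$ and applying the Cauchy–Schwarz and triangle inequalities yields

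$$
\mathbb E[\chi_k\tau]\le KR+\sqrt{2R}\,\Big(\sqrt D+\big(\mathbb E\|\mathsf W\nabla\chi_k\|^2_{\mathsf H}\big)^{1/2}\Big).
$$

Letting $k\to\infty$ gives $T\le KR+\sqrt{2RD}$.

If $T\le KR$, then $T^2\le KRT$. Otherwise $T^2-2KRT\le(T-KR)^2\le2RD$. In both cases $T^2\le2R(D+KT)$. ∎

The weight $\mathsf W=\mathsf H^{-1}$ gives the direct counterpart of (1). For this weight, $h_{\mathsf W}=\nabla\log\det\mathsf H$ and $\operatorname{div}\mathsf W=-\mathsf H^{-1}h_{\mathsf W}$.

**Corollary 1.** If $\mathsf H^{-1}$ is admissible and $\kappa_\phi(X)\le\bar\kappa$ almost surely, then

$$
R_\phi(X|Y)\ge\frac{n^2}{2\,\mathbb E\big\|\rho-\frac23\nabla\log\det\mathsf H\big\|^2_{\mathsf H^{-1}}+2n^2\bar\kappa}. \tag{7}
$$

**Remark 3.** For $\phi(u)=\|u\|^2$, inequality (7) is the classical bound $n^2/\mathbb E\|\rho\|^2$, and (4) is a weighted bound of the type in [2]–[5]. The use of a weight, and the choice of the inverse Fisher information below, are taken from those works.

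### B. Tightness and Comparison

Let $Y=(Y_1,\dots,Y_N)$ be conditionally i.i.d. given $X$. Assume that the score of one observation has conditional mean zero and a locally Lipschitz conditional covariance $\mathsf F(x)\succ0$. Take $\mathsf W=\mathsf F^{-1}$, so that $T=\mathbb E\operatorname{tr}(\mathsf{HF}^{-1})$, and put

$$
Q=\mathbb E\|\mathsf W\rho_X+c_{\mathsf W}\|_{\mathsf H}^2 .
$$

Assume that $\mathsf W$ is admissible and that $T,Q,K$ are finite. By Lemma 1, this holds for *every* $\phi$ of Section III if $f_X$ has compact support in $\Omega$ and finite Fisher information.

**Theorem 2.** *(Repeated Observations.)* Under these assumptions:

1. For every $N$, with the constant $N_0=Q/T+K$,
$$
R_\phi(X|Y)\ge\frac{\mathbb E\operatorname{tr}(\mathsf{HF}^{-1})}{2(N+N_0)}. \tag{8}
$$
2. Suppose that $f_X$ has compact support in $\Omega$ and that $x$ is the mean parameter of a regular exponential family. Then the two sides of (8) differ by $O(N^{-2})$.
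3. Let $B_N$ be the right side of (1) for estimators with $g_N(Y)\to X$ in probability. Then
$$
\limsup_{N\to\infty}NB_N\le\frac{n^2}{2\,\mathbb E\operatorname{tr}(\mathsf H^{-1}\mathsf F)}\le\frac T2. \tag{9}
$$
The last inequality is strict unless $\mathsf F(X)=c\,\mathsf H(X)$ almost surely for a constant $c$.

*Proof:* The score $\rho$ is the sum of $\rho_X$ and a conditionally centered vector with covariance $N\mathsf F$. Hence $D=NT+Q$, and (4) becomes (8).

For part 2, let $\bar t$ be the sample mean of the sufficient statistic. Given $X=x$, it has mean $x$ and covariance $\mathsf F^{-1}(x)/N$. Fix a small $\delta>0$. Let $g=\bar t$ if $\bar t$ is within distance $\delta$ of the support of $f_X$, and let $g$ be a fixed point of that support otherwise. With $d=x-\bar t$, uniformly for $x$ in the support,

$$
\ell_\phi(x,g)=\tfrac12d^T\mathsf Hd-\tfrac13d^T\mathsf H'[d]d+O(\|d\|^4).
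$$

For $\|d\|\le\delta$ this is Taylor's formula. For $\|d\|>\delta$ it holds because $\ell_\phi(x,g)$ is bounded. The third and fourth moments of $d$ are uniformly $O(N^{-2})$, so the risk of $g$ is $T/(2N)+O(N^{-2})$.

For part 3, the central limit theorem shows that $(X,g_N,\rho/\sqrt N)$ converges in law to $(X,X,\mathsf F^{1/2}(X)Z)$, where $Z$ is standard normal and independent of $X$. The map $\Delta_\phi$ is continuous and $\Delta_\phi(x,x)=\mathsf H/2$. Fatou's lemma therefore gives

$$
\liminf_{N\to\infty}\frac1N\,\mathbb E\big[\rho^T\Delta_\phi^{-1}(X,g_N)\rho\big]\ge2\,\mathbb E\operatorname{tr}(\mathsf H^{-1}\mathsf F).
$$

The second inequality in (9) and its equality case follow from the Cauchy–Schwarz inequality applied to $n=\mathbb E\operatorname{tr}(\mathsf A\mathsf A^{-1})$ with $\mathsf A=\mathsf H^{1/2}\mathsf F^{-1/2}$. ∎

The constant $T/2$ is the one known from asymptotic efficiency theory [15]. The contribution of (8) is that it holds at every sample size. It can even be exact for a non-quadratic loss.

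**Proposition 1.** *(A Case of Equality.)* Let $\phi(u)=1/(2u)$ and $X\sim\mathsf{Gam}(\alpha,\theta)$ with $\theta>1$. Let the $Y_i$ be exponential with rate $X$. Then (8) holds with equality for every $N$.

*Proof:* Here $\mathsf H=x^{-3}$, $\mathsf W=x^2$, $c_{\mathsf W}=x$ and $K=0$. Choose cutoffs that equal one on $[1/k,k]$ and satisfy $|\chi_k'|\le 1/x$. Since $\mathbb E[1/X]<\infty$, dominated convergence shows that $\mathsf W$ is admissible. Moreover,

$$
T=\mathbb E[1/X],\qquad Q=\mathbb E[(\theta-\alpha X)^2/X]=\theta T .
$$

The bound thus equals $T/(2(N+\theta))$.

The posterior is a gamma law with shape $N+\theta$, so $1/\mathbb E[X|Y]=\frac{N+\theta-1}{N+\theta}\,\mathbb E[1/X\,|\,Y]$. The risk of the conditional mean is therefore

$$
\tfrac12\,\mathbb E\big[1/X-1/\mathbb E[X|Y]\big]=\frac{T}{2(N+\theta)}. \qquad ∎
$$

### C. A Sharp Bound in Terms of the Hessian Alone

Let $J=\mathbb E\|\rho\|^2$. Taking $\mathsf W=\mathsf H^{-1/2}$ in (4) and discarding $c_{\mathsf W}$ and $K$ would give the expression $(\mathbb E\operatorname{tr}\mathsf H^{1/2})^2/(2J)$. This is a valid bound for quadratic losses, but not in general. The next theorem determines what must replace the constant $2$.

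**Theorem 3.** *(Universal CR Bound.)* Let $\phi\in C^2(\Omega)$ be strictly convex and let $J<\infty$. Suppose that, for almost every $y$, $f_{YX}(y,x)\to0$ as $x$ tends to any point of $\partial\Omega$. Then

$$
R_\phi(X|Y)\ge\frac{\big(\mathbb E\sqrt{\operatorname{tr}\mathsf H}\big)^2}{6J}, \tag{10}
$$

$$
R_\phi(X|Y)\ge\frac{\big(\mathbb E\operatorname{tr}\mathsf H^{1/2}\big)^2}{C_nJ},\qquad C_n=\Big(\sqrt6+\sqrt{\tfrac{n-1}2}\Big)^2. \tag{11}
$$

The constant $6$ in (10) is optimal in every dimension. In (11), no constant smaller than $n/2$ is valid. Hence $C_1=6$ is optimal, and the ratio of $C_n$ to the optimal constant tends to one as $n\to\infty$.

The proof integrates suitable vector fields by parts, as is customary for Hardy inequalities [16].

*Proof:* Let $g$ be an estimator with finite risk $R$.

*Step 1: integration by parts.* Let $b(\cdot,v)$ be a continuous vector field that vanishes at $v$ and is $C^1$ with nonnegative divergence elsewhere. Evaluate it at $(X,g(Y))$. We claim that

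$$
\mathbb E[\operatorname{div}b]\le\sqrt{J\,\mathbb E\|b\|^2}. \tag{12}
$$

We may assume $\mathbb E\|b\|^2<\infty$. Fix $y$, and let $p=f_{YX}(y,\cdot)$ and $p_k=(p-1/k)_+(1-\|x\|/k)_+$. The function $p_k$ is Lipschitz with compact support in $\Omega$. Apply the divergence theorem outside a small ball around $v=g(y)$. The flux through its boundary tends to zero with the radius, so

$$
\int p_k\operatorname{div}b\,dx=-\int\langle b,\nabla p_k\rangle\,dx\le\int\|b\|\big(\|\nabla p\|+p/k\big)dx .
$$

Now integrate over $y$. Monotone convergence and the Cauchy–Schwarz inequality give (12).

*Step 2: two vector fields.* For $x\ne v$, put

$$
V=\ell_\phi(x,v),\qquad u=\|\nabla V\|,\qquad \nu=\nabla V/u,\qquad m=\operatorname{tr}\mathsf H-\nu^T\mathsf H\nu .
$$

Strict convexity gives $V>0$ and $u>0$, and $\mathsf H\succeq0$ gives $m\ge0$. Since $\nabla u=\mathsf H\nu$ and $\operatorname{div}\nu=m/u$,

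$$
\operatorname{div}(\sqrt V\nu)=\frac u{2\sqrt V}+\frac{m\sqrt V}u\ge\max\Big\{\frac u{2\sqrt V},\sqrt{2m}\Big\},
$$

$$
\operatorname{div}(u^{1/3}\nu)=u^{-2/3}\big(\tfrac13\nu^T\mathsf H\nu+m\big)\ge\tfrac13u^{-2/3}\operatorname{tr}\mathsf H .
$$

Both fields extend continuously by zero to $x=v$. With $M=\mathbb E[u^{2/3}]$, inequality (12) yields

$$
\mathbb E\frac u{\sqrt V}\le2\sqrt{RJ},\qquad
\mathbb E\sqrt m\le\sqrt{RJ/2},\qquad
\mathbb E[u^{-2/3}\operatorname{tr}\mathsf H]\le3\sqrt{JM}. \tag{13}
$$

*Step 3: the bounds.* Hölder's inequality gives $M\le(\mathbb E[u/\sqrt V])^{2/3}R^{1/3}$. By (13), it follows that $M^{3/2}\le2R\sqrt J$. Therefore

$$
\big(\mathbb E\sqrt{\operatorname{tr}\mathsf H}\big)^2\le M\,\mathbb E[u^{-2/3}\operatorname{tr}\mathsf H]\le3\sqrt J\,M^{3/2}\le6RJ,
$$

which proves (10). Next, complete $e_1=\nu$ to an orthonormal basis. Then

$$
\operatorname{tr}\mathsf H^{1/2}\le\sum_i\sqrt{e_i^T\mathsf He_i}\le\sqrt{\operatorname{tr}\mathsf H}+\sqrt{(n-1)m}.
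$$

Taking expectations and using the middle inequality in (13) proves (11).

*Step 4: optimality.* Let $Y$ be constant and $\phi\ge0$. The estimator $\mathbb E[X]$ shows that $R_\phi(X|Y)\le\mathbb E\phi(X)$.

For (10), take $\Omega=(0,\infty)\times\mathbb R^{n-1}$ and $\phi(x)=x_1^{-2}+\sum_{i\ge2}x_i^2$. Let the coordinates of $X$ be independent, with $X_1\sim\mathsf{Gam}(1,\theta)$, $\theta>2$, and the others standard normal. Put $B=\mathbb E[X_1^{-2}]=1/((\theta-1)(\theta-2))$. Then $J=(\theta-1)B+n-1$, and

$$
\frac{(\mathbb E\sqrt{\operatorname{tr}\mathsf H})^2}{J\,R_\phi(X|Y)}\ge\frac{6B^2}{((\theta-1)B+n-1)(B+n-1)}\longrightarrow6\qquad(\theta\downarrow2).
$$

For (11), take $\Omega=\mathbb R^n$, $\phi(x)=\|x\|^{2n}/(2n)$ and $f_X(x)\propto\exp(-\|x\|^{n+1}/(n+1))$. The score is $-\|x\|^{n-1}x$, and integration by parts gives

$$
J=\mathbb E\|X\|^{2n}=(2n-1)\,\mathbb E\|X\|^{n-1}.
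$$

Also, $R_\phi(X|Y)\le J/(2n)$ and $\operatorname{tr}\mathsf H^{1/2}=(n-1+\sqrt{2n-1})\|x\|^{n-1}$. Hence

$$
\frac{(\mathbb E\operatorname{tr}\mathsf H^{1/2})^2}{J\,R_\phi(X|Y)}\ge2n\Big(\frac{n-1+\sqrt{2n-1}}{2n-1}\Big)^2\ge\frac n2. \qquad ∎
$$

## V. Evaluation for Poisson Noise

Let $\Omega=(0,\infty)$ and $\phi(u)=u\log u$. Given $X$, let $Y$ be Poisson with mean $aX$, where $a>0$. The estimator-free bound in [11, Thm. 6] needs a linear upper bound on $\mathbb E[X|Y]$, which is obtained from all derivatives of the Laplace transform of $X$. The following result needs only two expectations under the prior.

**Theorem 4.** *(CR Bound for Poisson Noise.)* Suppose that $A=\mathbb E[X\rho_X^2]$ and $B=\mathbb E[1/X]$ are finite. Then

$$
\frac1{2a+2A+\frac89B}\le R_\phi(X|Y)\le\frac1{2a}+\frac B{3a^2}. \tag{14}
$$

In particular, the lower bound is exact up to $O(a^{-2})$.

*Proof:* We apply Corollary 1 with $\bar\kappa=0$. The cutoffs of Proposition 1 show that $\mathsf H^{-1}=x$ is admissible. Since $\rho=Y/X-a+\rho_X$, and $Y$ has conditional mean and variance $aX$,

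$$
\mathbb E\Big[X\Big(\rho+\frac2{3X}\Big)^2\Big]=a+A+\tfrac43\mathbb E[\rho_X]+\tfrac49B .
$$

The estimate $\int|f_X'|\le\sqrt{AB}$ shows that $f_X$ has limits at $0$ and $\infty$. Both limits are zero, because $f_X(x)/x$ and $f_X$ are integrable. Thus $\mathbb E[\rho_X]=0$, and the lower bound follows. The upper bound is proved in Appendix B. ∎

**Remark 4.** *(Gamma Prior.)* For $X\sim\mathsf{Gam}(\alpha,\theta)$ with $\theta>1$, the denominator in the lower bound is

$$
2(a+\alpha)+\frac{8\alpha}{9(\theta-1)} .
$$

The CR bound in [11, Prop. 4] uses the exact conditional mean. It is zero for $\theta\le2$. For $\theta>2$, its denominator is $\frac43(a+\alpha)+\frac23\Lambda$, where

$$
\Lambda=a+\frac{\alpha}{a+\alpha}\Big(a\,\frac{\theta+1}{\theta-1}+\alpha\,\frac\theta{\theta-2}\Big)\ge a+\alpha+\frac{2\alpha}{\theta-1}.
$$

That denominator is at least $2(a+\alpha)+\frac{4\alpha}{3(\theta-1)}$. The lower bound in (14) is therefore strictly larger for all $a,\alpha>0$ and $\theta>1$. The correction in Remark 1 interchanges the factors $\frac43$ and $\frac23$, which widens the gap.

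## VI. Evaluation for Binomial Noise

Let $\Omega=(0,1)$ and $\phi(u)=u\log\frac u{1-u}$, so that $\phi''(u)=1/(u(1-u)^2)$. Given $X$, let $Y$ be Binomial with $N$ trials and success probability $aX$, where $a\in(0,1]$. The Fisher information per trial is $a/(x(1-ax))$. It is not a constant multiple of $\phi''$, so the second inequality in (9) is strict.

**Theorem 5.** *(CR Bound for Binomial Noise.)* Let

$$
T_a=\mathbb E\Big[\frac{1-aX}{(1-X)^2}\Big],\qquad
Q_a=\mathbb E\Big[\frac{X(1-aX)^2}{(1-X)^2}\Big(\rho_X+\frac2{3X(1-X)}-\frac a{1-aX}\Big)^2\Big].
$$

Suppose that $Q_a$ and $\mathbb E\big[\frac{(1-aX)^2}{X(1-X)^4}\big]$ are finite. Then

$$
R_\phi(X|Y)\ge\frac{T_a}{2(Na+Q_a/T_a)},\qquad \lim_{N\to\infty}NR_\phi(X|Y)=\frac{T_a}{2a}. \tag{15}
$$

*Proof:* Since $1-ax\ge1-x$, the moment assumption implies $\mathbb E[(1-X)^{-2}]<\infty$. In particular, $T_a$ is finite.

Take $\mathsf W=x(1-ax)$. Choose cutoffs that equal one on $[1/k,1-1/k]$ and satisfy $|\chi_k'|\le1/(x(1-x))$. The moment assumption and dominated convergence show that $\mathsf W$ is admissible. Furthermore,

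$$
\frac{c_{\mathsf W}}{\mathsf W}=\frac{\mathsf W'}{\mathsf W}+\frac{\phi'''}{3\phi''}=\frac2{3x(1-x)}-\frac a{1-ax}.
$$

Theorem 1 thus applies with $T=T_a$, $D=NaT_a+Q_a$ and $K=0$. The matching upper limit is proved in Appendix C. ∎

**Remark 5.** *(Beta Prior.)* The numerical example of [11] has $a=1$ and $X\sim\mathsf{Beta}(3,5)$. In this case $\mathbb E[1/X]=\frac72$ and $\mathbb E[1/(1-X)]=\mathbb E[X/(1-X)^2]=\frac74$. Hence $T_1=\frac74$ and $Q_1=\frac{623}{36}$, and (15) becomes

$$
R_\phi(X|Y)\ge\frac7{8(N+89/9)} .
$$

The leading constant $7/8$ is exact. The universal Binomial bound stated in [11] has leading constant $12/61$, which is smaller by a factor of more than four. By (9), even an exact evaluation of (1) at the conditional mean has leading constant at most $4/5$.

## VII. Conclusion

A CR bound for Bregman losses has been obtained that can be evaluated from the prior, the Fisher information and the loss, without reference to any estimator. It gives the exact leading term of the risk in Poisson and in Binomial noise. When only the Hessian of the generator is used, the quadratic constant $2$ must be replaced by $6$ in dimension one and by $(1+o(1))\,n/2$ in dimension $n$. The optimal constant in (11) for fixed $n\ge2$ remains open.

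## Appendix A: Proof of Lemma 1

Fix a compact set $\mathcal K\subset\Omega$. Choose $\delta>0$ so small that the closed $\delta$-neighborhood of $\mathcal K$ lies in $\Omega$. All constants below are uniform over $x\in\mathcal K$ and $v\in\Omega$. Put

$$
d=x-v,\quad \ell=\ell_\phi(x,v),\quad \gamma=\nabla_x\ell=\nabla\phi(x)-\nabla\phi(v),\quad \mathsf G=\mathsf H'[d],\quad q=\|\eta\|^2_{\mathsf H^{-1}} .
$$

By the symmetry of third derivatives,

$$
D_x\eta=\mathsf H+\tfrac13\mathsf G. \tag{16}
$$

*Case $0<\|d\|\le\delta$.* Taylor expansion at $x$ gives

$$
\gamma=\mathsf Hd-\tfrac12\mathsf Gd+O(\|d\|^3),\qquad
2\ell=d^T\mathsf Hd-\tfrac23d^T\mathsf Gd+O(\|d\|^4).
$$

Hence $\eta=\mathsf Hd-\frac13\mathsf Gd+O(\|d\|^3)$ and $q=2\ell+O(\|d\|^4)$. Let $z=\mathsf H^{-1}\eta=d+O(\|d\|^2)$. By (16),

$$
\nabla_xq=2\eta+\tfrac23\mathsf Gz-\mathsf H'[z]z=2\mathsf Hd-\mathsf Gd+O(\|d\|^3)=\nabla_x(2\ell)+O(\|d\|^3).
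$$

After decreasing $\delta$ if necessary, both $\ell$ and $q$ are comparable to $\|d\|^2$. The factor $\sigma=\sqrt{2\ell/q}$ therefore satisfies $\sigma=1+O(\|d\|^2)$ and $\nabla_x\sigma=O(\|d\|)$. Since $\zeta=\sigma\eta$,

$$
D_x\zeta=\mathsf H+\tfrac13\mathsf G+O(\|d\|^2),\qquad \mathsf H^{-1}\zeta=d+O(\|d\|^2).
$$

Consequently,

$$
D_x\zeta-\mathsf H-\tfrac13\mathsf H'[\mathsf H^{-1}\zeta]=O(\ell). \tag{17}
$$

These estimates also show that $\zeta(\cdot,v)$ is continuous at $v$ and has a bounded derivative near $v$. It is $C^1$ elsewhere, so it is locally Lipschitz.

*Case $\|d\|>\delta$.* For a unit vector $e$, the function $t\mapsto\ell_\phi(x,x-te)$ has derivative $t\,e^T\mathsf H(x-te)e\ge0$. By the first case, $\ell$ is therefore bounded below by a positive constant.

The Hessian is bounded on the $\delta$-neighborhood of $\mathcal K$, so

$$
0\le\ell_\phi\big(x-\delta\gamma/\|\gamma\|,\,v\big)\le\ell-\delta\|\gamma\|+O(1).
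$$

Thus $\gamma=O(\ell)$.

Next, $\langle\eta,d\rangle\ge\frac13d^T\mathsf Hd$ gives $\|\eta\|\ge c\|d\|$ for some $c>0$, while (16) gives $D_x\eta=O(\|d\|)$. It follows that $\eta/\sqrt q$ and its Jacobian are $O(1)$. Therefore

$$
\zeta=O(\sqrt\ell),\qquad D_x\zeta=O\big(\|\gamma\|/\sqrt\ell+\sqrt\ell\big)=O(\sqrt\ell).
$$

Since $\ell$ is bounded below, (17) holds in this case as well.

Finally, $\mathsf H$ is uniformly positive definite on $\mathcal K$. Hence (17) implies (2) with a single finite $\kappa$ for all $x\in\mathcal K$. ∎

## Appendix B: Proof of the Upper Bound in Theorem 4

Let $g(y)=(y+\frac12)/a$, $\lambda=ax$ and $\mu(\lambda)=\mathbb E[\log(Y+\frac12)\,|\,X=x]$. Then

$$
\mathbb E[\ell_\phi(x,g(Y))\,|\,X=x]=\frac1{2a}+x\big(\log\lambda-\mu(\lambda)\big). \tag{18}
$$

In the rest of this proof, expectations are conditional on $X=x$. Shifting the summation index shows that $\mathbb E[1/((Y+1)\cdots(Y+j))]\le\lambda^{-j}$. The power series of $\operatorname{artanh}$ gives

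$$
\log\frac{y+3/2}{y+1/2}\le\frac1{y+1}+\frac1{9(y+1)^3}\le\frac1{y+1}+\frac{2/3}{(y+1)(y+2)(y+3)} .
$$

Therefore

$$
\mu'(\lambda)=\mathbb E\log\frac{Y+3/2}{Y+1/2}\le\frac1\lambda+\frac2{3\lambda^3}. \tag{19}
$$

Since $\frac1{y+1/2}\le\frac1{y+1}+\frac2{(y+1)(y+2)}$, Jensen's inequality gives

$$
-\log(\lambda^{-1}+2\lambda^{-2})\le\mu(\lambda)\le\log(\lambda+\tfrac12).
$$

Thus $\mu(\lambda)-\log\lambda\to0$ as $\lambda\to\infty$. Subtracting $1/\lambda$ in (19) and integrating over $[\lambda,\infty)$ gives $\log\lambda-\mu(\lambda)\le1/(3\lambda^2)$. Inserting this into (18) and averaging over the prior proves the claim. ∎

## Appendix C: Proof of the Limit in Theorem 5

For $N\ge4$, let

$$
\tilde x=\frac{Y+1}{Na},\qquad g=\min\{\tilde x,\,1-N^{-1/2}\},\qquad Z=\sqrt{N/g}\,|x-g| .
$$

The inequality $\log t\le t-1$ gives

$$
\ell_\phi(x,g)=x\log\frac{x(1-g)}{g(1-x)}-\frac{x-g}{1-g}\le\frac{(x-g)^2}{g(1-g)(1-x)} .
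$$

Since $(1-x)/(1-g)\le1+\sqrt N|x-g|\le1+Z$, it follows that

$$
N\ell_\phi(x,g)\le\frac{Z^2(1+Z)}{(1-x)^2}. \tag{20}
$$

We next show that $\mathbb E[Z^4\,|\,X=x]$ is bounded uniformly in $x$ and $N$. Let $\lambda=Nax$. Conditionally on $X=x$, the Binomial moments satisfy

$$
\mathbb E(Y+1-\lambda)^8\le C(1+\lambda)^4,\qquad \mathbb E(Y+1)^{-4}\le\min\{1,24\lambda^{-4}\},
$$

with an absolute constant $C$.

- On the event $\{g=\tilde x\}$, we have $Z^4=a^{-2}(Y+1-\lambda)^4/(Y+1)^2$. Its expectation is bounded by the Cauchy–Schwarz inequality.
- On the complementary event, $g\ge\frac12$ and $|x-g|\le|x-\tilde x|+N^{-1/2}$. Hence $Z\le\sqrt2\,\big(1+|Y+1-\lambda|/(a\sqrt N)\big)$, whose fourth moment is bounded because $\lambda\le N$.

By (20), the sequence $N\ell_\phi(x,g)$ is therefore uniformly integrable for each $x$. Since $\sqrt N(g-x)$ converges in law to a centered normal variable with variance $x(1-ax)/a$,

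$$
N\,\mathbb E[\ell_\phi(x,g)\,|\,X=x]\longrightarrow\frac{1-ax}{2a(1-x)^2}.
$$

By (20) again, the left side is at most a constant times $(1-x)^{-2}$, which is integrable under the prior. Dominated convergence gives $\limsup_N NR_\phi(X|Y)\le T_a/(2a)$. ∎
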